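# Sharp Prior-Dependent Error Bounds for Sequential Best-Arm Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

A P300 speller is a brain-computer interface (BCI) that infers the intended word from noisy brain responses to flashed candidates. Zhou et al. (2023) modeled it as a sequence of best-arm identification tasks linked by a language model, and proposed sequential top-two Thompson sampling (STTS). Their error bound decays like $n^{-1/2}$ in the budget $n$, up to logarithms, and has a remainder that grows with the number of words. We replace it by upper and lower bounds that match up to constants when the reward gap is bounded. When past words are revealed, a water-filling formula governs the optimal error for every language model, and STTS comes within a factor $1+\varepsilon$ of this error using $O(1/\varepsilon)$ times the budget. When past words are not revealed, STTS can get a constant fraction of the words wrong at any budget. We give a variant whose bound has no remainder and is minimax optimal for a given entropy per word, once the signal budget is at least logarithmic in the vocabulary size.

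## 1 Introduction

A brain-computer interface (BCI) turns recorded brain activity into commands, and can restore communication to people who cannot speak or type. In a P300 speller, candidate words are flashed on a screen. The intended word evokes a slightly different electroencephalogram response from the others. The difference is small relative to the noise, so each word takes many flashes.

A language model can direct the flashes toward plausible words. Zhou et al. (2023) formalized this as $M$ consecutive bandit tasks, each with $J$ arms and $n$ pulls, and proposed sequential top-two Thompson sampling (STTS). Their main theorem assumes that all sub-optimal arms of task $m$ have a known gap $\Delta_m$. It bounds the average error probability by

$$
\frac6M\sum_{m=1}^M\frac1{\Delta_m}\sqrt{\frac{\mathbb H(A_m^*\mid A_1^*,\dots,A_{m-1}^*)\,\log(J(1+n))}{1+n}}\;+\;\text{remainder},\tag{1}
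$$

where $A_m^*$ is the $m$th word and $\mathbb H$ is entropy. The remainder accounts for mistakes in earlier tasks.

This bound decays slowly, deteriorates on long texts, and comes with no lower bound. Its dependence on $J$ also needs a correction (Section 4.1). Our aim is to determine how the error actually depends on the prior.

**Contributions** We make three contributions.

- We prove two-sided error bounds for every language model (Theorem 1). When past words are revealed and the gaps are bounded, they show that unmodified STTS is nearly Bayes optimal up to a constant factor in the budget. The factor does not depend on $J$, $M$ or the prior.
- We find the best possible bound in terms of the entropy per word, with and without revealed words (Theorem 2). Without them, a filtered variant of STTS attains it for every $M$, with no remainder.
- We prove an error bound for top-two Thompson sampling that holds for each word separately (Proposition 3). It underlies both theorems and remains valid when the language model is misspecified.

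### 1.1 Related work

We discuss single tasks, then sequences of tasks, and finally spellers.

For a single task with known gap $\Delta$, median elimination gives the prior-free rate $\exp(-cn\Delta^2/J)$ (Even-Dar et al., 2002). Top-two Thompson sampling is due to Russo (2016), and (1) derives from a simple regret bound of Qin and Russo (2022). Jourdan et al. (2023) proved anytime error bounds for another top-two rule, which uses no prior. Komiyama et al. (2025) report sub-exponential fixed-budget error for top-two rules that do not know the gaps. Atsidakou et al. (2022), Nguyen et al. (2025) and Huang et al. (2026) study Bayesian fixed-budget identification under continuous priors, where near-ties dominate the error. Sellke and Valiant (2026) compare Thompson sampling with the best policy for a different objective, the number of sub-optimal pulls.

With a known baseline reward, one task is a classical search problem. Castañón (1995) found optimal finite-horizon policies for it under a symmetry condition. Our water-filling formula is that of Koopman (1957), who derived it for search without false alarms. We show that it also governs noisy identification with an unknown baseline, and that top-two sampling attains it without knowing the budget. Our lower bound uses the standard change of measure (Kaufmann et al., 2016).

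For sequences of tasks, the closest work after Zhou et al. (2023) is Min and Russo (2023). Extending Russo and Van Roy (2016), they bound the per-period regret of Thompson sampling in terms of the square root of the entropy rate of the optimal arms. We borrow from them the use of the exact posterior and of the chain rule for information. The relation between information and identification error that we need is proved here.

For spellers, Speier et al. (2015) incorporated language models through filtering, and Ma et al. (2021) selected stimuli by Thompson sampling.

## 2 Sequential best-arm identification

There are $M$ tasks with arm set $[J]=\{1,\dots,J\}$, where $J\ge2$. In round $t\le n$ of task $m$, the agent pulls $A_{t,m}$ and observes

$$
R_{t,m}=\mu_m+\Delta_m\mathbb I\{A_{t,m}=A_m^*\}+\eta_{t,m},
$$

with independent standard Gaussian noise $\eta_{t,m}$. It then recommends an arm $\psi_m$ before the next task begins. The average error is

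$$
\mathrm{Err}=\frac1M\sum_{m=1}^M\mathbb P(\psi_m\ne A_m^*).
$$

We say there is *feedback* if $A_m^*$ is revealed after task $m$. We write $\mathcal D_m$ for the pulls and rewards of the first $m-1$ tasks. Logarithms are natural.

### 2.1 Prior specification

We use the prior of Zhou et al. (2023) with known gaps, as in their main theorem. The words $(A_1^*,\dots,A_M^*)$ have an arbitrary known law $\rho$, with conditionals

$$
\rho_m=\mathbb P(A_m^*=\cdot\mid A_1^*,\dots,A_{m-1}^*).
$$

The baselines $\mu_m\sim\mathcal N(0,\sigma_0^2)$ are unobserved and independent of one another, the words and the noise. The gaps $\Delta_m>0$ and the parameter $\sigma_0\ge0$ are known. We set $d_m=\min\{\Delta_m,1\}$, and drop the index when there is a single gap.

## 3 Sequential top-two Thompson sampling

### 3.1 Sampling procedure

Fix $\beta\in(0,1)$. Within a task, top-two Thompson sampling starts from a *working prior* $q$ on the optimal arm. It maintains the corresponding posterior $\pi_t$, with the baseline integrated out. In each round it draws a leader from $\pi_t$, and then a challenger from $\pi_t$ conditioned to differ from the leader. It pulls the leader with probability $\beta$ and the challenger otherwise. If $q$ is a point mass, it pulls that arm.

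Throughout, $c$ and $C$ denote positive constants that depend only on $\beta$ and may change between occurrences.

### 3.2 Working prior and decision rule

The two algorithms of Zhou et al. (2023) recommend a maximizer of $\pi_n$, which is also an arm of largest posterior mean.

- **STTS-Oracle** uses feedback and takes $q=\rho_m$.
- **STTS** takes $q=\rho(\cdot\mid\psi_1,\dots,\psi_{m-1})$, defined arbitrarily after a prefix of probability zero.

For a distribution $p$ on $[J]$ and $r\ge0$, define

$$
\Gamma(p,r)=\min\Big\{\sum_jp_je^{-r_j}:r_j\ge0,\ \sum_jr_j\le r\Big\},\qquad
\mathcal E(p,r)=\min\Big\{1-\max_jp_j,\ \Gamma(p,r)\Big\}.
$$

The minimum is given by water-filling: $\Gamma(p,r)=\sum_j\min\{p_j,\lambda\}$, where $\sum_j(\log(p_j/\lambda))_+=r$. Equal allocation shows that $\Gamma(p,r)\le e^{-r/J}$.

Our variant needs no feedback. We state it for a common gap, with $c_1$ the constant of Proposition 3 below.

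**Algorithm 1 (STTS-Filter).** Set $r=c_1nd^2/3$ and $K=\min\{J,\lfloor r/20\rfloor\}$, assuming $r\ge40$. For each task $m$:

1. Compute $p=\mathbb P(A_m^*=\cdot\mid\mathcal D_m)$.
2. Set $\alpha=\Gamma(p,r)/2$ and $q=(1-\alpha)p+\alpha\,\mathrm{Unif}_K$, where $\mathrm{Unif}_K$ is uniform on the $K$ most likely arms under $p$.
3. Run top-two Thompson sampling with working prior $q$ for $n$ rounds.
4. Recommend a maximizer of $\mathbb P(A_m^*=\cdot\mid\mathcal D_{m+1})$.

Step 1 retains the uncertainty about earlier words. It takes $O(J^2)$ operations per task for a Markov prior, but in general it sums over all prefixes. Step 2 ensures that some arms are tested thoroughly even when $p$ is diffuse.

## 4 Theoretical results

### 4.1 Bounds for every prior

We begin with a fixed, arbitrary language model.

**Theorem 1.** *For every $\rho$, $M$, $n$, $m\le M$ and $\varepsilon\in(0,1]$, the following hold.*

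*(a) STTS-Oracle satisfies*

$$
\mathbb P(\psi_m\ne A_m^*)\le(1+\varepsilon)\,\mathbb E\,\mathcal E(\rho_m,\;c\varepsilon nd_m^2).
$$

*(b) STTS satisfies*

$$
\mathbb P(\psi_k\ne A_k^*\text{ for some }k\le m)\le(1+\varepsilon)\sum_{k\le m}\mathbb E\,\mathcal E(\rho_k,\;c\varepsilon nd_k^2).
$$

*(c) Every algorithm, even one given feedback and the baselines, satisfies*

$$
\mathbb P(\psi_m\ne A_m^*)\ge(1-\varepsilon)\,\mathbb E\,\mathcal E\big(\rho_m,\;3n\Delta_m^2+6+2\log(1/\varepsilon)\big).
$$

Suppose that $\varepsilon<1$, $\Delta_m\le1$ and $n\Delta_m^2\ge\log(e/\varepsilon)$. By (a) and (c), STTS-Oracle with budget $\lceil Cn/\varepsilon\rceil$ has at most $(1+\varepsilon)/(1-\varepsilon)$ times the error of the Bayes optimal algorithm with budget $n$. Its sampling rule uses neither $n$ nor $\varepsilon$.

The bound in (a) always decays exponentially in $nd_m^2/J$. It can be small long before the budget suffices to test every arm. For example, a Zipf prior $p_j\propto j^{-a}$ with fixed $a>1$ has $\mathcal E(p,r)\asymp r^{1-a}$ for $1\le r\le J$.

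Part (c) also shows that (1) cannot hold as printed. Take $M=1$, a uniform prior, $\Delta=1$ and $n=J$. The remainder is then zero, and (1) tends to $0$ as $J\to\infty$. However, (c) with $\varepsilon=1/2$ gives an error of at least $e^{-3}/2-o(1)$. Bounds of this type normally contain a factor $\sqrt J$ (Russo and Van Roy, 2016; Qin and Russo, 2022). We compare our results with (1) after restoring that factor.

Errors really do accumulate for STTS. Identify the arms with $\mathbb Z_J$. Let the odd-numbered words be independent and uniform, and let each even-numbered word be the sum of all preceding odd-numbered words. The differences $\psi_m-A_m^*$ at odd $m$ are i.i.d. They have full support, because the laws of the observations under different words are mutually absolutely continuous. Their partial sums therefore converge in law to the uniform distribution, and the error at even $m$ tends to $1-1/J$. Hence STTS has $\liminf_{M\to\infty}\mathrm{Err}\ge1/4$ for every fixed $n$.

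### 4.2 Bounds in terms of entropy

We now turn to bounds that, like (1), depend on the prior only through its entropy. Define

$$
V(h,r)=\min\Big\{1,\frac h{\log(1+r)}\Big\}e^{-r/J}+\min\Big\{\frac hr,e^{-r}\Big\},
$$

$$
U(h,r)=\min\Big\{1,\frac{hJ}{r\log J}\Big\}e^{-r/J}+\min\Big\{\frac hr,e^{-r}\Big\}.
$$

Both functions are nonincreasing in $r$, and are concave and nondecreasing in $h$.

**Theorem 2.** *Let all gaps equal $\Delta$ and let $h>0$. Let $\mathcal P_M(h)$ be the set of priors with $\frac1M\sum_m\mathbb H(A_m^*\mid A_1^*,\dots,A_{m-1}^*)\le h$.*

*(a) If $nd^2\ge C$, then for every $M$ and $\rho\in\mathcal P_M(h)$, STTS-Oracle satisfies*

$$
\mathrm{Err}\le C\,V(h,cnd^2).
$$

*(b) If $nd^2\ge C\log J$, then for every $M$ and $\rho\in\mathcal P_M(h)$, STTS-Filter satisfies*

$$
\mathrm{Err}\le C\,U(h,cnd^2).
$$

*(c) Let $n\Delta^2\ge1$, and let $M$ be sufficiently large given $h,J,n,\Delta$. For some $\rho\in\mathcal P_M(h)$, every algorithm with feedback has $\mathrm{Err}\ge c\,V(h,11n\Delta^2)$. For some $\rho\in\mathcal P_M(h)$, every algorithm without feedback has $\mathrm{Err}\ge c\,U(h,11n\Delta^2)$.*

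For $\Delta\le1$, this determines the minimax error up to constant factors in the error and the budget. Both upper bounds are $O(Jh/(n\Delta^2))$. When the conditional entropies are equal, this is at most a constant times the *square* of the corrected main term of (1). Both also decay exponentially in $n\Delta^2/J$, and neither has a remainder.

The theorem also measures the value of feedback. When $\Delta\le1$ and $C\log J\le n\Delta^2\le J$, the minimax errors with and without feedback are of order

$$
\min\Big\{1,\frac h{\log(n\Delta^2)}\Big\}\qquad\text{and}\qquad\min\Big\{1,\frac{hJ}{n\Delta^2\log J}\Big\},
$$

respectively. In this range, feedback removes the dependence on the vocabulary size.

### 4.3 A bound for each word

All our upper bounds follow from one result for a single task. Let $\mathbb P_i$ be the law of the task when arm $i$ is optimal. Let $O_{i,t}=(1-\pi_t(i))/\pi_t(i)$ be the posterior odds against $i$.

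**Proposition 3.** *There is a constant $c_1>0$, depending only on $\beta$, with the following property. Run top-two Thompson sampling with any working prior $q$, and let $s>0$ satisfy*

$$
\sum_j\log(1+sq_j)\le c_1nd^2.
$$

*Then every arm $i$ with $q_i>0$ satisfies*

$$
\mathbb P_i\big(O_{i,n}\ge e^{-c_1nd^2}\big)\le\frac1{sq_i}.
$$

*In particular, $i$ is the unique maximizer of $\pi_n$ with $\mathbb P_i$-probability at least $1-1/(sq_i)$.*

The statement conditions on the true word, so it applies whichever distribution generated the text.

## 5 Conclusion

In the equal-gap model of a speller, water-filling describes the value of a language model, and top-two Thompson sampling realizes that value without tuning. Without feedback, filtering prevents errors from accumulating, and a slight flattening of the prior gives the minimax entropy bound.

The results have limits. Our constants are very conservative and are not meant for choosing budgets in practice. The bounds match only for bounded gaps, and the endpoint $\beta=1$ is not covered. The minimax error without feedback for $n\Delta^2\ll\log J$ remains open, as does an efficient substitute for exact filtering with a large language model.

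## A Proof of Proposition 3

Fix $i$ and write $O_t=O_{i,t}$. We may assume that $q$ is not a point mass. Set

$$
b=\min\{\beta,1-\beta\},\quad T=nd^2,\quad g=\frac{bd}{15},\quad\gamma=\frac{bg^2}{15552},\quad\zeta=\frac{bg^2}{36T}.
$$

The numbers $c_0=\gamma n/(12T)$ and $C_0=4+144/(\zeta n)^2$ depend only on $b$. We prove that

$$
\sum_j\log(1+sq_j)\le c_0T\quad\Longrightarrow\quad\mathbb P_i(O_n\ge e^{-c_0T})\le\frac{C_0}{sq_i}.\tag{2}
$$

Since $\log(1+C_0y)\le C_0\log(1+y)$, applying (2) to $C_0s$ gives the proposition with $c_1=c_0/C_0$.

The hypothesis of (2) implies $\log(1+s)\le c_0T$, so $e^{-c_0T}\le1/s$. The conclusion is trivial unless $s\ge C_0$. In that case $n\ge T\ge1/c_0\ge15$, which we now assume.

We divide the rounds into three types and control each with supermartingales. We use Ville's inequality: a nonnegative supermartingale with deterministic $X_0$ satisfies $\mathbb P(\max_tX_t\ge x)\le X_0/x$.

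### A.1 Likelihood ratios

Let $\mathcal F_t$ be generated by the first $t$ pulls and rewards. For $S\subseteq[J]$, let $\mathbb P_S$ be the law of the history when the same sampling rule receives rewards $\mu+\Delta\mathbb I\{A_t\in S\}+\eta_t$. Let $L_{S,t}$ be its density with respect to $\mathbb P_\emptyset$ on $\mathcal F_t$, and let $N_{S,t}$ count the pulls in $S$. We write $j$ for $\{j\}$ and often omit $t$. Put

$$
\kappa=\frac{\sigma_0^2}{1+t\sigma_0^2},\qquad x_S=\kappa N_S,\qquad\delta=\frac\Delta{\sqrt{1+\kappa}}.
$$

For $t\ge1$ we have $x_S\le N_S/t$ and $\delta\ge\Delta/\sqrt2$.

Let $z_S\in\{0,1\}^t$ indicate the pulls in $S$, and let $R$ be the vector of rewards. The sampling probabilities cancel in the likelihood ratio. Integrating out $\mu$ therefore gives

$$
\log L_S=\Delta z_S^\top QR-\tfrac12\Delta^2z_S^\top Qz_S,\qquad Q=I-\kappa\mathbf 1\mathbf 1^\top.
$$

Hence, for disjoint $S$ and $S'$,

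$$
L_{S\cup S'}=L_SL_{S'}\exp(\Delta^2\kappa N_SN_{S'})\ge L_SL_{S'}.\tag{3}
$$

Condition on $\mathcal F_t$ and $A_{t+1}=a$. Under $\mathbb P_S$, the next reward is Gaussian with mean $\kappa\mathbf 1^\top R+\Delta(\mathbb I\{a\in S\}-x_S)$ and variance $1+\kappa$. Standardize it to be $\mathcal N(0,1)$ under $\mathbb P_i$. Under $\mathbb P_S$ it is then $\mathcal N(\xi_S,1)$, where

$$
\xi_S=\delta\big(\mathbb I\{a\in S\}-x_S-\mathbb I\{a=i\}+x_i\big).\tag{4}
$$

For fixed $y_S\ge0$, not all zero, $Y_t=\sum_Sy_SL_{S,t}/L_{i,t}$ is a positive $\mathbb P_i$-martingale. Under the same conditioning, $\Lambda=Y_{t+1}/Y_t$ is the density of a Gaussian mixture with respect to $\mathcal N(0,1)$. The mixture has components $\mathcal N(\xi_S,1)$ and weights proportional to $y_SL_{S,t}$. If $D$ is its total variation distance from $\mathcal N(0,1)$, then conditionally

$$
\mathbb E_i\Lambda=1,\qquad\mathbb E_i(1-\Lambda)_+^2\ge D^2,\qquad\mathbb E_i\sqrt\Lambda\le\sqrt{1-D^2}\le1-\frac{D^2}2.\tag{5}
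$$

The second relation follows from $\mathbb E_i(1-\Lambda)_+=D$. The third is Cauchy–Schwarz applied to $\sqrt{\min\{\Lambda,1\}}\sqrt{\max\{\Lambda,1\}}$.

Let $\Phi$ be the standard normal distribution function. We have $\Phi(u)-1/2\ge u/3$ for $0\le u\le g$. Considering the negative half-line shows that

$$
D\ge g/3\quad\text{if every component has }\xi_S\le-g.\tag{6}
$$

### A.2 Three types of rounds

Put $w_j=q_jL_j$ and $W=\sum_{j\ne i}w_j$, so that $\pi_t(j)\propto w_j$ and $O_t=W/w_i$. The next pull is $a$ with probability

$$
\phi_a=\beta\pi_t(a)+(1-\beta)\sum_{j\ne a}\frac{\pi_t(j)\pi_t(a)}{1-\pi_t(j)}.
$$

Consequently,

$$
\phi_i\ge b\,\pi_t(i),\qquad\phi_a\ge b\,w_a/W\quad(a\ne i),\qquad\max_a\phi_a\le1-b.\tag{7}
$$

For the second inequality, keep only $j=i$ in the sum. The third holds because the leader and the challenger differ.

Let $k=\lfloor n/4\rfloor\ge n/5$. Let $G$ be the event that $A_{2l}\ne A_{2l-1}$ for at least $bk/2$ indices $l\le k$. By (7), the number of such indices stochastically dominates a binomial $(k,b)$ variable. The Chernoff bound gives

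$$
\mathbb P_i(G^c)\le e^{-bn/40}\le e^{-c_0T}\le1/s.\tag{8}
$$

Call a time $t$ *active* if $G$ holds and $2k\le t<n$. At an active time, $t-N_a\ge bn/10$ for every $a$. Thus $1-x_a\ge b/10$, and

$$
\delta(1-x_a)\ge g\quad\text{for every }a.\tag{9}
$$

An active time has

- type 1 if $\pi_t(i)\ge1/2$;
- type 2 if $\pi_t(i)<1/2$ and $sW\ge T$;
- type 3 if $\pi_t(i)<1/2$ and $sW<T$.

These events are $\mathcal F_t$-measurable. Let $n_1,n_2,n_3$ count the times of each type. On $G$ their sum is at least $n/2$, so one of them is at least $n/6$.

### A.3 Type 1: the optimal arm leads

Apply Section A.1 to the martingale $O_t$. If $i$ is pulled at an active time, every component has $\xi_j=-\delta(1-x_i+x_j)\le-g$. At a type 1 time, this pull has probability at least $b/2$. By (5) and (6), at such a time

$$
\mathbb E_i\big[\sqrt{O_{t+1}}\mid\mathcal F_t\big]\le(1-bg^2/36)\sqrt{O_t}\le e^{-\gamma}\sqrt{O_t}.
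$$

Let $n_1(t)$ count the type 1 times before $t$. Then $\sqrt{O_t}\,e^{\gamma n_1(t)}$ is a supermartingale. Since $O_0\le1/q_i$ and $\gamma n/6=2c_0T$,

$$
\mathbb P_i\big(n_1\ge n/6,\ O_n\ge e^{-c_0T}\big)\le q_i^{-1/2}e^{-3c_0T/2}\le\frac1{sq_i}.\tag{10}
$$

### A.4 Type 2: the other arms have large total weight

For $B\subseteq[J]\setminus\{i\}$, define the martingale

$$
Z_{B,t}=\sum_{S\subseteq B}\Big(\prod_{j\in S}sq_j\Big)\frac{L_{S\cup\{i\},t}}{L_{i,t}}.
$$

By (3), $Z_B\ge\prod_{j\in B}(1+sw_j)$, with equality at $t=0$. Let $\mathsf E_B$ average over an auxiliary random set $B$ that contains each $j\ne i$ independently with probability $1/6$. The potential $F_t=\mathsf E_B\log Z_{B,t}$ satisfies

$$
F_0\le c_0T/6,\qquad F_t\ge\frac16\sum_{j\ne i}\log(1+sw_j)\ge0.\tag{11}
$$

With $\Lambda_B=Z_{B,t+1}/Z_{B,t}$, Jensen's inequality gives

$$
e^{(F_{t+1}-F_t)/2}\le\mathsf E_B\sqrt{\Lambda_B}.\tag{12}
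$$

In particular, $e^{F_t/2}$ is a supermartingale.

Call an arm $a\ne i$ *heavy* if $sw_a\ge1$, and suppose a heavy arm $a$ is pulled at an active time. We have $\mathsf E_B\,x_{B\setminus\{a\}}\le(1-x_a)/6$. By Markov's inequality and independence, with probability at least $1/12$ the set $B$ satisfies

$$
a\in B,\qquad x_{B\setminus\{a\}}\le(1-x_a)/3.
$$

Fix such a set, and put $u=\delta(1-x_a)/3\ge g/3$. By (3), for $S\subseteq B\setminus\{a\}$, the term of $Z_B$ indexed by $S\cup\{a\}$ is at least $sw_a\ge1$ times the term indexed by $S$. So the components that contain $a$ carry at least half of the mixture weight.

By (4), these components have mean at least $2u$, and the others have mean at least $-u$. Considering the half-line $(u,\infty)$ gives

$$
D\ge\tfrac12\Phi(u)+\tfrac12\Phi(-2u)-\Phi(-u)\ge\tfrac12\big(\Phi(u)-\tfrac12\big)\ge g/18,
$$

where the middle step uses the convexity of $\Phi$ on $(-\infty,0]$. By (5) and (12), it follows that

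$$
\mathbb E_i\big[e^{(F_{t+1}-F_t)/2}\mid\mathcal F_t,A_{t+1}=a\big]\le1-\frac1{12}\cdot\frac{g^2}{648}=1-\frac{g^2}{7776}.\tag{13}
$$

Now take a type 2 time with $F_t\le T/24$. Since $y\le2\log(1+y)$ on $[0,1]$, (11) gives

$$
\sum_{j\ne i:\ sw_j<1}sw_j\le12F_t\le T/2\le sW/2.
$$

Heavy arms therefore carry at least half of $W$. By (7), one of them is pulled with probability at least $b/2$.

Let $n_2'(t)$ count the type 2 times $t'<t$ with $F_{t'}\le T/24$. By (13) and the definition of $\gamma$, the process $X_t=\exp(F_t/2+\gamma n_2'(t))$ is a supermartingale. If $n_2\ge n/6$, then either $F_t>T/24$ for some $t$, or $n_2'(n)\ge n/6$. In both cases $\max_tX_t\ge e^{2c_0T}$. Ville's inequality yields

$$
\mathbb P_i(n_2\ge n/6)\le e^{c_0T/12-2c_0T}\le1/s.\tag{14}
$$

### A.5 Type 3: the total weight is small

Consider the martingale $v_t=1/(sw_i)$, which starts at $v_0=1/(sq_i)$. Its only component is $S=\emptyset$. When $i$ is pulled at an active time, $\xi_\emptyset=-\delta(1-x_i)\le-g$, so $D\ge g/3$.

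At a type 3 time we have $s(w_i+W)<2T$. Hence (7) gives

$$
\phi_i\ge\frac b{2Tv_t}.\tag{15}
$$

Let $\chi_t$ indicate that $t$ has type 3 and $v_t\le1$. By (5) and (15),

$$
\mathbb E_i\big[\sqrt{v_{t+1}}\mid\mathcal F_t\big]\le\sqrt{v_t}-\chi_t\frac b{2Tv_t}\cdot\frac{g^2}{18}\sqrt{v_t}\le\sqrt{v_t}-\zeta\chi_t.\tag{16}
$$

Next let $f(y)=\int_0^y2(1-\sqrt z)_+\,dz$. This function is concave, with $0\le f(y)\le2y$ and $f''(y)=-y^{-1/2}$ on $(0,1)$. For $0<v\le1$ and $\Lambda>0$, Taylor's formula gives

$$
f(v\Lambda)\le f(v)+f'(v)\,v(\Lambda-1)-\tfrac12v^{3/2}(1-\Lambda)_+^2.
$$

Use this with (5) and (15) when $\chi_t=1$, and use concavity otherwise. This gives

$$
\mathbb E_i[f(v_{t+1})\mid\mathcal F_t]\le f(v_t)-\zeta\chi_t\sqrt{v_t}.\tag{17}
$$

Summing (16) and (17) over time, we obtain

$$
\mathbb E_i\Big[\sum_{t'\ge t}\chi_{t'}\,\Big|\,\mathcal F_t\Big]\le\frac{\sqrt{v_t}}\zeta,\qquad\mathbb E_i\sum_t\chi_t\sqrt{v_t}\le\frac{2v_0}\zeta.
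$$

Therefore

$$
\mathbb E_i\Big(\sum_t\chi_t\Big)^2\le2\,\mathbb E_i\sum_t\chi_t\sum_{t'\ge t}\chi_{t'}\le\frac{4v_0}{\zeta^2}.
$$

We have $n_3=\sum_t\chi_t$ unless $\max_tv_t>1$. The inequalities of Ville and Markov now give

$$
\mathbb P_i(n_3\ge n/6)\le\Big(1+\frac{144}{(\zeta n)^2}\Big)\frac1{sq_i}.\tag{18}
$$

Adding (8), (10), (14) and (18) proves (2). $\square$

## B Proof of Theorem 1

**Parts (a) and (b).** For $y,u\ge0$, both $\log(1+y)$ and $\min\{y,1\}$ are at most $u+ye^{-u}$. Indeed, $1+y\le e^u(1+ye^{-u})$ and $\min\{y,1\}\le ye^{-u}+1-e^{-u}$. Apply this with $y=sp_j$ and $u=r_j$, where $(r_j)$ attains $\Gamma(p,r)$. Summing over $j$ gives

$$
\sum_j\log(1+sp_j)\le r+s\Gamma(p,r),\qquad\sum_j\min\{p_j,1/s\}\le\Gamma(p,r)+r/s.\tag{19}
$$

Condition on the previous words and put $p=\rho_m$. Choose $r=c_1\varepsilon nd_m^2/2$ and $s=r/(\varepsilon\Gamma(p,r))$. The first sum in (19) is then at most $r+r/\varepsilon\le c_1nd_m^2$. By Proposition 3, the error is at most

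$$
\sum_j\min\{p_j,1/s\}\le(1+\varepsilon)\Gamma(p,r).
$$

The recommendation is the Bayes decision, so its error is also at most $1-\max_jp_j$. Taking expectations proves (a).

Run STTS and STTS-Oracle with the same randomness. They coincide up to and including the first wrong recommendation. A union bound for STTS-Oracle therefore proves (b).

**Part (c).** Given the previous words, the previous data and the baselines, $A_m^*$ has law $\rho_m$. It thus suffices to treat one task with prior $p$ and known baseline $0$.

Let $\mathbb P_\emptyset$ be the law when all means are zero. Put $e_j=\mathbb P_j(\psi\ne j)$, $y_j=\log(1/e_j)$ and $z_j=\mathbb P_\emptyset(\psi=j)$. Let $j_0$ maximize $z_j$, so that $z_j\le1/2$ for $j\ne j_0$.

Fix $j\ne j_0$. All these laws are mutually absolutely continuous. So if $z_j=0$, then $y_j=0$. Otherwise $0<e_j<1$, and the chain rule and data processing give

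$$
\frac{\Delta^2}2\mathbb E_\emptyset N_j=\mathrm{KL}(\mathbb P_\emptyset\|\mathbb P_j)\ge(1-z_j)\log\frac{1-z_j}{e_j}+z_j\log\frac{z_j}{1-e_j}.
$$

The first term on the right is at least $y_j/2-z_j$. Since $1-e_j\le y_j$ and $\log x\ge1-1/x$, the second is at least

$$
z_j\log(4z_j/y_j)-z_j\log4\ge z_j-y_j/4-z_j\log4.
$$

Thus $y_j\le2\Delta^2\mathbb E_\emptyset N_j+6z_j$, and so $\sum_{j\ne j_0}y_j\le2n\Delta^2+6$.

If $e_{j_0}\ge\varepsilon^2e^{-n\Delta^2}$, the error therefore satisfies

$$
\sum_jp_je^{-y_j}\ge\Gamma\big(p,\;3n\Delta^2+6+2\log(1/\varepsilon)\big).
$$

Suppose instead that $e_{j_0}<\varepsilon^2e^{-n\Delta^2}$. Each round multiplies the second moment of $d\mathbb P_j/d\mathbb P_{j_0}$ under $\mathbb P_{j_0}$ by at most $e^{\Delta^2}$. By Cauchy–Schwarz,

$$
\mathbb P_j(\psi\ne j_0)\le\big(e_{j_0}e^{n\Delta^2}\big)^{1/2}\le\varepsilon.
$$

Hence $e_j\ge1-\varepsilon$ for all $j\ne j_0$, and the error is at least $(1-\varepsilon)(1-\max_jp_j)$. Both cases give (c). $\square$

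## C Proof of Theorem 2

We first bound the water-filling error by a truncated entropy.

**Lemma 4.** *Let $p_1\ge\dots\ge p_J$ be a distribution, and let $r\ge2$ and $2\le K\le J$. Put $H_K=\sum_{j=2}^Kp_j\min\{r,\log(1/p_j)\}$. Then*

$$
\mathcal E(p,r)\le\sum_{j>K}p_j+\frac{CH_K}{\log(1+r)}e^{-r/(4J)}+\min\Big\{\frac{4H_K}r,\,e^{-r/4}\Big\}.
$$

*Proof.* Let $u=\sum_{j=2}^Kp_j$. If $u\le e^{-r/4}$, then $H_K\ge ur/4$, and the claim follows from $\mathcal E(p,r)\le u+\sum_{j>K}p_j$.

Otherwise, allocate

$$
r_j=\frac r2\mathbb I\{j=1\}+\frac r{4J}+\frac{rp_j}4.
$$

Since $e^{-r/2}\le ue^{-r/4}\le\sum_{j=2}^Kp_je^{-rp_j/4}$, we get

$$
\Gamma(p,r)\le\sum_{j>K}p_j+2e^{-r/(4J)}\sum_{j=2}^Kp_je^{-rp_j/4}.
$$

As $p_j\le1/2$ for $j\ge2$, it remains to check that

$$
e^{-ry/4}\log(1+r)\le C\min\{r,\log(1/y)\}\qquad(0<y\le1/2).
$$

If $y\le(1+r)^{-1/2}$, the minimum is at least $\frac12\log(1+r)$. Otherwise the left side is bounded by an absolute constant, and the minimum is at least $\log2$. $\square$

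### C.1 Upper bound with feedback

Take $K=J$ in Lemma 4. Using $H_J\le\mathbb H(p)$ and $\mathcal E(p,r)\le e^{-r/J}$, we obtain $\mathcal E(p,r)\le C\,V(\mathbb H(p),r/4)$. Part (a) now follows from Theorem 1(a) with $\varepsilon=1$ and Jensen's inequality, because $\frac1M\sum_m\mathbb E\,\mathbb H(\rho_m)\le h$.

### C.2 Upper bound without feedback

Use the notation of Algorithm 1. The budget assumption ensures that $r\ge\max\{40,\log J\}$. Fix a task, condition on $\mathcal D_m$, and order the arms so that $p_1\ge\dots\ge p_J$. The new baseline and noise are independent of the past, so this is a single task with true prior $p$.

**The error in one task.** Let $s=r/\Gamma(p,r)$, so that $s\alpha=r/2$. By (19),

$$
\sum_j\log(1+sq_j)\le\sum_j\log(1+sp_j)+s\alpha\le3r=c_1nd^2.
$$

Proposition 3 therefore applies. Since $q\ge p/2$, recommending a maximizer of $\pi_n$ would have error at most $\sum_j\min\{p_j,2/s\}\le3\Gamma(p,r)$, again by (19). The Bayes decision in Step 4 is no worse, and its error is also at most $1-p_1$. Thus

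$$
\mathbb P(\psi_m\ne A_m^*\mid\mathcal D_m)\le3\,\mathcal E(p,r).\tag{20}
$$

**The information in one task.** Let $\bar{\mathbb P}=\sum_jp_j\mathbb P_j$. The mutual information between the word and the data of this task, at the given value of $\mathcal D_m$, is

$$
I_m=\sum_jp_j\,\mathrm{KL}(\mathbb P_j\|\bar{\mathbb P}).
$$

For $2\le j\le K$, let $G_j=\{O_{j,n}<e^{-3r}\}$. Since $sq_j\ge r/(2K)\ge10$, Proposition 3 gives $\mathbb P_j(G_j)\ge0.9$. A change of measure gives

$$
\sum_{k\ne j}q_k\mathbb P_k(G_j)=q_j\,\mathbb E_j\big[O_{j,n}\mathbb I_{G_j}\big]\le e^{-3r}.
$$

As $p\le2q$, it follows that $\bar{\mathbb P}(G_j)\le z$, where $z=p_j+e^{-r}\le0.51$. The binary entropy is below $0.33$ on $[0.9,1]$, so data processing yields

$$
\mathrm{KL}(\mathbb P_j\|\bar{\mathbb P})\ge0.9\log(1/z)-0.33\ge0.4\log(1/z).
$$

Also, $\min\{r,\log(1/p_j)\}\le\log(2/z)\le3\log(1/z)$. Summing over $j$ gives

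$$
H_K\le8I_m.\tag{21}
$$

**Error in terms of information.** We bound the first two terms of Lemma 4. The first vanishes unless $K<J$. In that case $r<20J$ and $K-1\ge r/60$. Put $y=\min\{p_K,1/J\}$, so that $\sum_{j>K}p_j\le Jy$.

Every summand of $H_K$ is at least $\frac12y\log J$. For $p_j\le1/J$, this follows from $r\ge\log J$. For $1/J<p_j\le1/2$, concavity gives

$$
p_j\log\frac1{p_j}\ge\min\Big\{\frac{\log J}J,\frac{\log2}2\Big\}\ge\frac{\log J}{2J}.
$$

Hence, when $K<J$,

$$
\sum_{j>K}p_j\le\frac{120JH_K}{r\log J}\le\frac{CJH_K}{r\log J}e^{-r/(8J)}.
$$

For the second term, note that $r/\log(1+r)$ is increasing. Considering $r\le J$ and $r>J$ separately gives

$$
\frac{r\log J}{J\log(1+r)}\le\max\{1,r/J\}\le8e^{r/(8J)}.
$$

So the second term is also at most $\frac{CJH_K}{r\log J}e^{-r/(8J)}$. Combining Lemma 4 with (20), (21) and $\mathcal E(p,r)\le e^{-r/J}$, we obtain

$$
\mathbb P(\psi_m\ne A_m^*\mid\mathcal D_m)\le C\,U(I_m,r/8).
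$$

**Summing over tasks.** By the chain rule for mutual information,

$$
\sum_m\mathbb EI_m\le\sum_mI(A_1^*,\dots,A_M^*;\mathcal D_{m+1}\mid\mathcal D_m)\le\mathbb H(A_1^*,\dots,A_M^*)\le Mh.
$$

Jensen's inequality now gives $\mathrm{Err}\le C\,U(h,r/8)$, which proves (b).

### C.3 Lower bounds

Let $\bar r=11n\Delta^2\ge11$. Given a distribution $p$ with $\mathbb H(p)>0$ and an integer $\ell\ge1$, form

$$
\min\big\{\lfloor M/\ell\rfloor,\ \lfloor Mh/\mathbb H(p)\rfloor\big\}
$$

disjoint blocks of $\ell$ consecutive tasks. Each block repeats one word, drawn independently from $p$. All remaining words are deterministic. This prior lies in $\mathcal P_M(h)$. For large $M$, the blocks cover a fraction at least $\frac12\min\{1,\ell h/\mathbb H(p)\}$ of the tasks.

Suppose that there is no feedback, or that $\ell=1$. Give the agent all baselines and all words outside a given block. Each recommendation in that block then solves a single task with prior $p$ and at most $\ell n$ pulls. By Theorem 1(c) with $\varepsilon=1/2$, its error is at least $\frac12\mathcal E(p,\ell\bar r)$. Therefore

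$$
\mathrm{Err}\ge\frac14\min\Big\{1,\frac{\ell h}{\mathbb H(p)}\Big\}\,\mathcal E(p,\ell\bar r).\tag{22}
$$

If $p$ is uniform on $k\ge2$ arms, convexity gives $\mathcal E(p,r)\ge\frac12e^{-r/k}$. We apply (22) with three choices.

1. Take $\ell=1$ and $p$ uniform on $k=\min\{J,\lceil\bar r\rceil\}$ arms. Then $\bar r/k\le1+\bar r/J$ and $\log k\le\log(1+\bar r)$, so
$$
\mathrm{Err}\ge c\min\Big\{1,\frac h{\log(1+\bar r)}\Big\}e^{-\bar r/J}.
$$

2. Without feedback, take $\ell=\lceil J/\bar r\rceil$ and $p$ uniform on $[J]$. Then $\ell\bar r/J\le1+\bar r/J$, so
$$
\mathrm{Err}\ge c\min\Big\{1,\frac{hJ}{\bar r\log J}\Big\}e^{-\bar r/J}.
$$

3. Take $\ell=1$ and $p=(1-u,u,0,\dots,0)$ with $u=e^{-\bar r}$. Then $\mathbb H(p)\le u(1+\bar r)\le2u\bar r$. Also $\Gamma(p,\bar r)\ge(1-u)e^{-\bar r}$, so $\mathcal E(p,\bar r)\ge u/2$. Hence
$$
\mathrm{Err}\ge c\min\{h/\bar r,\,e^{-\bar r}\}.
$$

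The larger of bounds 1 and 3 is at least $c\,V(h,\bar r)$. The larger of bounds 2 and 3 is at least $c\,U(h,\bar r)$. This proves (c). $\square$
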